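# THE PENALTY THRESHOLD FOR THE SHORTEST SUBGRADIENT IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

Nurminski's method for discrete-time optimal control uses the shortest subgradient of an exact penalty function, computed as a projected gradient. We ask how large the penalty must be for these two vectors to coincide. The explicit penalty that guarantees exactness is sufficient for all systems only if the penalized norm is a multiple of the Euclidean norm. For smooth Lipschitz data with state Lipschitz constant $L\ge 1/2$, we find the worst-case threshold up to absolute constants, for every norm, dimension and horizon. For the maximum norm in $\mathbb R^n$, with $L=1$ and a 1-Lipschitz cost, it has order $\sqrt n\,T^{3/2-1/(2\sqrt n)}$, whereas exactness needs only $T$. For linear time-invariant systems the extra power of $T$ disappears.

## 1. INTRODUCTION

Let the state $x(t)\in\mathbb R^n$ and the control $u(t)\in\mathbb R^m$ satisfy

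$$x(t+1)=g(x(t),u(t)),\qquad t=0,\dots,T-1, \tag{1}$$

with $x(0)$ given, and let $f(x(T))$ be the cost to be minimized. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm. The state space also carries an arbitrary norm $|\cdot|$, with dual norm $|\cdot|_*$. Throughout, $f$ and $g$ are continuously differentiable and, for some $L,M>0$,

$$|g(x,u)-g(x',u)|\le L|x-x'|,\qquad |f(x)-f(x')|\le M|x-x'|. \tag{2}$$

Put $S_k=1+L+\dots+L^{k-1}$ and $S=S_T$. Working with the maximum norm, Nurminski [1] proved that the penalty function

$$\Phi_\lambda(x,u)=f(x(T))+\lambda\max_t|x(t+1)-g(x(t),u(t))|$$

is exact when $\lambda>MS$. His method takes the subgradient $d_\lambda$ of $\Phi_\lambda$ of least Euclidean length at the current trajectory. To compute it, he observes that for large $\lambda$ it equals the orthogonal projection $d$ of the cost gradient onto the tangent space of the manifold (1). This second requirement on $\lambda$ is not quantified in [1].

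Let $\lambda_*$ be the least $\lambda$ for which $d_\lambda=d$. Equivalently, it is the least penalty for which steepest descent on $\Phi_\lambda$ respects the dynamics to first order. Is $\lambda_*\le MS$, and if not, how large can $\lambda_*$ be?

The answer depends on the norm through the numbers

$$\kappa=\max\{\|\xi\|\|\eta\|:\ |\xi|=|\eta|_*=(\xi,\eta)=1\},\qquad \alpha=\frac12\Big(1-\frac1\kappa\Big). \tag{3}$$

Here $1/\kappa$ is the cosine of the largest angle between a radius of the unit ball and an outer normal at its endpoint. For the maximum norm $\kappa=\sqrt n$, attained at $\xi=(1,\dots,1)$, $\eta=(1,0,\dots,0)$. Define the effective horizon

$$h=\begin{cases}\min\{T,\lceil 1/\ln L\rceil\},&L>1,\\ T,&L=1,\\ \min\{T,\lceil \kappa/\ln(1/L)\rceil\},&L<1.\end{cases}$$

Let $\Lambda$ be the supremum of $\lambda_*/M$ over all problems satisfying (2) and all their trajectories, with the norm, $L$ and $T$ fixed. Our main result is that, for $L\ge1/2$,

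$$c\,\kappa S h^{\alpha}\le\Lambda\le 24\,\kappa S h^{\alpha}, \tag{4}$$

where $c>0$ is an absolute constant. In particular, for the maximum norm and $L=1$,

$$c\sqrt n\;T^{\frac32-\frac1{2\sqrt n}}\le\Lambda\le4\sqrt n\;T^{\frac32-\frac1{2\sqrt n}}.$$

The relation between exact penalties and dual norms of multipliers is classical [2,3], as is the use of least-squares multipliers in penalty methods [4]. The theory of partial smoothness identifies the shortest subgradient with the projected gradient near nondegenerate critical points [5,6]. Horizon-independent estimates are known under uniform regularity conditions [7]. For the associated Kalman filter, stability is known under uniform stabilizability and detectability [8], and has been characterized for unstabilizable time-invariant systems [9]. We assume neither criticality nor stabilizability. In this generality the only bound we know of is the elementary one, of order $\sqrt n\,T^{3/2}$ for the maximum norm and $L=1$. The exponent $\alpha$ appears to be new.

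Obtaining a sharp exponent by comparing an energy with its flux is an idea from elliptic regularity theory [10]. The vector inequality in Lemma 1 is the Richard–Buzano inequality [11]. Its extremal bisector direction also appears in a worst-case analysis of finite-horizon linear-quadratic control [12].

Sections 2 and 3 express $\lambda_*$ through multipliers and estimate them. Section 4 proves (4). Section 5 finds the sharp error $\|d_\lambda-d\|$ below the threshold and treats linear systems. Section 6 shows how to compute $\lambda_*$ and deduces a sharp growth law for Kalman filters.

## 2. THE CONDITION FOR THE COINCIDENCE OF THE SHORTEST SUBGRADIENT AND THE PROJECTED GRADIENT

Fix a trajectory. It is convenient to count time backwards. For $0\le k<T$, let $A_k$ and $B_k$ be the derivatives of $g$ in $x$ and $u$ at time $T-k-1$. Denote by $y_k$ and $v_k$ the components of a vector along $x(T-k)$ and $u(T-k-1)$. A star on a matrix denotes transposition.

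All residuals vanish on the trajectory. By the chain rule, the subgradients of $\Phi_\lambda$ there are the vectors

$$y_k=a_k-p_k,\quad v_k=B_k^*p_k,\qquad\text{where } a_0=f'(x(T)),\quad a_{k+1}=A_k^*p_k, \tag{5}$$

whose multipliers satisfy $\sum_k|p_k|_*\le\lambda$. The tangent space of the manifold (1) is given by

$$y_k=A_ky_{k+1}+B_kv_k,\qquad y_T=0. \tag{6}$$

When the $p_k$ are unrestricted, (5) parametrizes bijectively the translate of the normal space through the cost gradient. This affine space meets the tangent space only at $d$, which is its shortest vector. Thus (5), (6) have a unique solution. From now on $a_k,p_k,y_k,v_k$ denote that solution. We obtain

$$d_\lambda=d\iff\lambda\ge\lambda_*=\sum_{k=0}^{T-1}|p_k|_*. \tag{7}$$

For every $\lambda$ the vector $d_\lambda-d$ is normal, and $d_\lambda$ is the subgradient nearest to $d$. If $d\ne0$, the ratio $\|d_\lambda-d\|/\|d\|$ is the tangent of the angle between $d_\lambda$ and the tangent space.

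For a first example take the maximum norm in the plane, $T=1$, $g(x,u)=(u,2u)$ and $f(x)=x_1$. Then $p_0=(5/6,-1/3)$, so $\lambda_*=7/6$ although $MS=1$.

Multiplying $f$ or the norm by a positive constant changes none of $\lambda_*/M$, $L$, $\kappa$. In the proofs we therefore take $M=1$. For upper bounds we also scale the norm so that

$$\|p\|\le|p|_*\le D\|p\|,$$

with both inequalities attained. For the maximum norm $D=\sqrt n$. In general

$$D\le6\kappa. \tag{8}$$

To see this, take Euclidean unit vectors $p,q$ with $|p|_*=1$, $|q|_*=D$ and $(p,q)\ge0$. The vector $z=p+3q/D$ has $\|z\|\ge1$ and $|z|_*\ge2$. Choose $\xi$ with $|\xi|=1$ and $(\xi,z)=|z|_*$. Then $3\|\xi\|/D\ge(\xi,z-p)\ge|z|_*-1$, whence $\kappa\ge\|\xi\|\|z\|/|z|_*\ge D/6$.

## 3. SOME ENERGY ESTIMATES

Equations (5), (6) give $(p_k,y_k)=(a_{k+1},y_{k+1})+\|v_k\|^2$. Hence

$$(a_k,y_k)-(a_{k+1},y_{k+1})=\|y_k\|^2+\|v_k\|^2, \tag{9}$$

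and the energy

$$E_k=\sum_{j=k}^{T-1}\big(\|y_j\|^2+\|v_j\|^2\big)$$

equals $(a_k,y_k)$. Moreover $(p_k,y_k)\ge E_{k+1}\ge0$, so $\|p_k\|^2+\|y_k\|^2\le\|a_k\|^2$. In particular $E_0=\|d\|^2\le1$.

If $\kappa=1$, every subgradient of $|\cdot|_*$ at a nonzero point is radial. The norm is then constant on Euclidean spheres, so $D=1$. In this case $|p_k|_*\le|a_k|_*\le L^k$ and $\lambda_*\le S$, with equality for $g(x,u)=Lx$ and a linear $f$ of norm one. Thus $\Lambda=S$. This settles the case $\kappa=1$ of the results below, and in the proofs we assume $\kappa>1$.

Put $\beta=(\kappa-1)/2=\kappa\alpha$. The basic observation is that a multiplier can outgrow the factor $L^k$ only by spending energy, at a rate fixed by the norm.

**Lemma 1.** For $0\le k<T$,

$$|p_k|_*E_{k+1}^{\beta}\le|a_k|_*E_k^{\beta}.$$

*Proof.* We may assume $E_{k+1}>0$. Write $y=y_k$ and, for $0\le t\le1$,

$$p=a_k-ty,\qquad q(t)=|p|_*,\qquad \varphi(t)=(p,y).$$

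Then $\varphi'=-\|y\|^2$ and $\varphi\ge E_{k+1}>0$. The function $q$ is positive and Lipschitz. At its points of differentiability $q'=-(\xi,y)$, where $|\xi|=1$ and $(\xi,p)=q$. By (3), $\|\xi\|\|p\|\le\kappa q$.

The least eigenvalue of $(\xi p^*+p\xi^*)/2$ is at least $((\xi,p)-\|\xi\|\|p\|)/2$. Therefore

$$q'\varphi=-(\xi,y)(p,y)\le\frac{\kappa-1}{2}\,q\|y\|^2=-\beta q\varphi'.$$

So $q\varphi^\beta$ is nonincreasing. Comparing $t=0$ with $t=1$ gives the claim. Q.E.D.

Set $N_0=1$ and $N_{k+1}=\max\{N_k,L^{-k}|p_k|_*\}$. Since $|a_{k+1}|_*\le L|p_k|_*$ and $\|p_k\|\le\|a_k\|$, we have

$$|a_k|_*\le L^kN_k,\qquad N_{k+1}\le DN_k,\qquad N_{k+1}\le N_k+DL^{-k}\|y_k\|. \tag{10}$$

Lemma 1 gives

$$N_{k+1}E_{k+1}^\beta\le N_kE_k^\beta\le E_0^\beta\le1. \tag{11}$$

**Lemma 2.** For $0\le s\le k\le T$,

$$E_k^{\kappa}\sum_{j=s}^{k-1}L^{-2j}\le N_s^2E_s^{\kappa-1}.$$

*Proof.* Denote the right side by $W$ and assume $E_k>0$. For $s\le j<k$ we have $E_j=(a_j,y_j)\le L^jN_j\|y_j\|$. Square this, multiply by $E_j^{2\beta}$, and use (9) and (11). The result is $E_j^{\kappa+1}\le WL^{2j}(E_j-E_{j+1})$. Hence

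$$\sum_{j=s}^{k-1}L^{-2j}\le W\int_{E_k}^\infty t^{-\kappa-1}dt\le WE_k^{-\kappa}.$$

Q.E.D.

Finally, iterating (5) from any index $s\le T$ gives

$$|p_k|_*\le L^kN_s+D\sum_{j=s}^kL^{k-j}\|y_j\|, \tag{12}$$

where the sum is empty for $k<s$. Summing over $k$ yields

$$\lambda_*\le S\Big(N_s+D\sum_{j\ge s}\omega_j\|y_j\|\Big),\qquad \omega_j=\min\{1,L^{-j}\}. \tag{13}$$

## 4. THE SIZE OF THE THRESHOLD

In this section $c$ and $C$ denote positive absolute constants.

**Theorem 1.** For every norm, every $L>0$ and every trajectory of a problem satisfying (2),

$$\lambda_*\le4DMSh^\alpha\le24\,\kappa MSh^\alpha.$$

*Proof.* Let $\delta=h^{-1/\kappa}$, so that $\delta^{-\beta}=\sqrt{h\delta}=h^\alpha$. Let $s$ be the first index with $E_s\le\delta$. If $s>0$, then $N_{s-1}\le h^\alpha$ by (11). In all cases, therefore, $N_s\le Dh^\alpha$.

Divide the sum in (13) into the blocks $ih\le j<(i+1)h$. By the Cauchy–Schwarz inequality, block $0$ contributes at most $\sqrt{h\delta}=h^\alpha$. Further blocks exist only if $h<T$.

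If $L>1$, then $\omega_j\le e^{-i}$ on block $i$, which contributes at most $e^{-i}h^\alpha$.

If $L<1$, then $L^h\le e^{-\kappa}$. Apply Lemma 2 between the indices $0$ and $ih$, keeping the last $h$ terms of its sum. This gives $E_{ih}\le\delta e^{-2(i-1)}$, so block $i\ge1$ contributes at most $e^{-(i-1)}h^\alpha$.

In each case the total is less than $3h^\alpha$. Now use (13) and (8). Q.E.D.

**Theorem 2.** For every norm, every $T\ge1$ and every $L\ge1/2$,

$$\Lambda\ge c\,\kappa Sh^\alpha.$$

If $\kappa>1$, then also $\Lambda>S$ for all $L>0$ and $T\ge1$. Both bounds are realized with a scalar control, a linear cost, and dynamics $g(x,u)=Ax+b(u)$.

*Proof.* Take $\xi,\eta$ attaining (3), and scale the norm so that $\|\eta\|=1$. Then $\xi=\eta-\sigma\zeta$, where $\sigma=\sqrt{\kappa^2-1}$ and $\zeta$ is a Euclidean unit vector orthogonal to $\eta$. Put

$$f(x)=(\eta,x),\qquad Ax=L(\eta,x)\xi.$$

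Condition (2) holds with $M=1$, whatever the function $b$.

*Step 1. Prescribing the projected gradient.* Let $1\le\ell\le T$, and choose vectors $y_k$ with $y_k=0$ for $k\ge\ell$. Define

$$\gamma_k=-(\xi,y_k),\qquad r_0=1,\qquad r_{k+1}=L(r_k+\gamma_k),\qquad E_k=r_k(\eta,y_k).$$

Suppose that

$$E_k-E_{k+1}>\|y_k\|^2\qquad(k<\ell). \tag{14}$$

For $k<\ell$ put

$$v_k=(E_k-E_{k+1}-\|y_k\|^2)^{1/2},\qquad B_k=(y_k-Ay_{k+1})/v_k.$$

For $k\ge\ell$ put $v_k=0$ and $B_k=0$. Then (6) holds. With $a_k=r_k\eta$ and $p_k=a_k-y_k$ we have $A^*p_k=a_{k+1}$ and $(p_k,y_k-Ay_{k+1})=v_k^2$. Hence $B_k^*p_k=v_k$, and (5) holds as well.

To realize these matrices, take $u(T-k-1)=k$ and any continuously differentiable $b$ with $b'(k)=B_k$. Since $|p_k|_*\ge(\xi,p_k)=r_k+\gamma_k$,

$$\lambda_*\ge\sum_{k<T}(r_k+\gamma_k)=S+\sum_{j<T}\gamma_jS_{T-j}. \tag{15}$$

*Step 2. Spending energy at the best rate.* The vector $w=(\eta-\xi/\kappa)/2$ satisfies

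$$(\eta,w)=\|w\|^2=\alpha,\qquad(\xi,w)=-\beta.$$

Let $\tau=\min\{T,\lceil1/|\ln L|\rceil\}$, with $\tau=T$ if $L=1$. Then $\tau\le h\le2\kappa\tau$, and $e^{-1}<L^k<e$ for $k<\tau$. Fix $0<\varepsilon\le1/16$. For indices below $\tau$ set

$$y_k=\varepsilon_kr_kw,\qquad\varepsilon_0=\varepsilon,\qquad\varepsilon_{k+1}=\frac{\varepsilon_k(1-\varepsilon_k-\varepsilon_k^2)}{L^2(1+\beta\varepsilon_k)^2}. \tag{16}$$

By induction $0<\varepsilon_k\le L^{-2k}\varepsilon<1/2$. We have

$$\gamma_k=\beta\varepsilon_kr_k>0,\qquad E_k=\alpha\varepsilon_kr_k^2,\qquad\|y_k\|^2=\varepsilon_kE_k,$$

and $E_{k+1}=(1-\varepsilon_k-\varepsilon_k^2)E_k$ for $k<\tau-1$. Thus (14) holds with $\ell=\tau$, and (15) already gives $\Lambda>S$.

From (16), $1/\varepsilon_{k+1}\ge L^2(1/\varepsilon_k+\kappa)$. Consequently

$$\varepsilon_k\le\frac{L^{-2k}}{Q_k},\qquad Q_k=\frac1\varepsilon+\kappa\sum_{j<k}L^{-2j}.$$

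It follows that $\sum\varepsilon_j^2\le C$ and

$$\sum_{j<k}\varepsilon_j\le\frac{e^2}{Q_0}+\sum_{j<k}\frac{L^{-2j}}{Q_{j+1}}\le1+\frac1\kappa\ln(\varepsilon Q_k).$$

Now $1-t-t^2\ge e^{-t-Ct^2}$ on $[0,1/2]$, and $\varepsilon Q_k$ is within a factor $e^2$ of $1+\varepsilon\kappa k$. Using also $r_k^2=E_k/(\alpha\varepsilon_k)$, we get

$$E_k\ge c\,\alpha\varepsilon(1+\varepsilon\kappa k)^{-1/\kappa},\qquad r_k\ge c\,(1+\varepsilon\kappa k)^{\alpha}\qquad(k<\tau). \tag{17}$$

Assume now $L\ge1/2$, and take $\varepsilon=1/16$ and $\mu=\lfloor\tau/2\rfloor$. If $\tau=1$ then $h=1$, and otherwise $\mu\ge\tau/3$. In both cases $h/6\le1+\kappa\mu\le\kappa h$. Since $\kappa^{1/\kappa}$ is bounded, (17) gives

$$r_\mu\ge ch^\alpha,\qquad E_\mu\ge c\,\alpha h^{-1/\kappa}. \tag{18}$$

We also need

$$S\le4eS_{T-j}\qquad(0\le j\le3h/4). \tag{19}$$

Indeed, $S=S_j+L^jS_{T-j}$ and $j\le3(T-j)$. For $L\le1$ we have $S_j\le3S_{T-j}$. For $L>1$ we have $L^j\le e$ and $S_j\le ej\le3eS_{T-j}$.

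The sum in (15) is at least $r_\mu S_{T-\mu}\ge cSh^\alpha$. This proves the theorem when $\kappa<7$.

*Step 3. Gaining the factor $\kappa$.* Let $\kappa\ge7$, so that $\sigma>6$ and $\alpha\ge3/7$. Put

$$\nu=h-\mu\quad(L\ge1),\qquad \nu=\min\Big\{h-\mu,\Big\lfloor\frac{\sigma L}{6(1-L)}\Big\rfloor\Big\}\quad(L<1).$$

The number under the floor is at least $1$ and at least $\sigma/(12\ln(1/L))$. Hence $\nu\ge ch$. By (18) we can choose $X=ch^\alpha$ so that $r_\mu\ge X$ and $E_\mu\ge X^2/\nu$.

Keep $y_k$ for $k<\mu$, take $\ell=\mu+\nu$, and for $\mu\le k<\ell$ redefine

$$E_k=\frac{X^2(\ell-k)}{2\nu^2},\qquad y_k=\frac{E_k}{r_k}\eta+\frac{X}{3\nu}\zeta.$$

This leaves $r_\mu$ unchanged and lowers $E_\mu$, so (14) persists for $k<\mu$.

Suppose that $\mu\le k<\ell$ and $r_k\ge X$. Then $E_k/r_k\le X/(2\nu)$, and so

$$\|y_k\|^2\le\Big(\frac14+\frac19\Big)\frac{X^2}{\nu^2}<E_k-E_{k+1},$$

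$$\gamma_k\ge\frac{\sigma X}{6\nu},\qquad r_{k+1}\ge LX\Big(1+\frac{\sigma}{6\nu}\Big)\ge X.$$

By induction these inequalities hold throughout $[\mu,\ell)$, and (14) is satisfied. At least $\nu/2$ indices of this interval are at most $3h/4$. Hence (15) and (19) give $\lambda_*\ge\sigma XS/(48e)\ge c\kappa Sh^\alpha$. Q.E.D.

A single system can serve for all horizons. Take $g(x,u)=Ax+u_0\bar u$ with $u=(u_0,\bar u)\in\mathbb R\times\mathbb R^n$. At $u=(0,B_k)$ its control derivative is $(B_k,0)$.

As in [1], condition (2) places no bound on the control derivative. Exponents arbitrarily close to $\alpha$ occur even when this derivative is bounded independently of $T$. For $L=1$ and a fixed $0<\vartheta\le1$, replace $\varepsilon_k^2$ in (16) by $\vartheta\varepsilon_k$. Then $v_k^2\ge\vartheta\|y_k\|^2$ and $\|y_{k+1}\|\le\|y_k\|$, so $\|B_k\|\le(1+\kappa)/\sqrt\vartheta$. A piecewise linear interpolant $b'$ obeys the same bound. Since $1/\varepsilon_{k+1}-1/\varepsilon_k\to\kappa+\vartheta$, we get $r_k=k^{\beta/(\kappa+\vartheta)+o(1)}$ and $\lambda_*\ge T^{1+\beta/(\kappa+\vartheta)-o(1)}$.

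## 5. SMALLER PENALTIES AND LINEAR SYSTEMS

In this section $c$ and $C$ may depend on $\kappa$, but on nothing else. We first show that a fixed multiple of Nurminski's penalty makes $d$ a good approximation of $d_\lambda$, uniformly in the horizon.

**Theorem 3.** Let $\kappa>1$, $L>0$, $K\ge1$ and $\lambda=KMS$. On every trajectory of a problem satisfying (2),

$$\|d_\lambda-d\|\le CK^{-1/(\kappa-1)}\|d\|.$$

If $K\le ch^\alpha$, there are such a problem and a trajectory with $d\neq0$ and

$$\|d_\lambda-d\|\ge cK^{-1/(\kappa-1)}\|d\|.$$

*Proof.* If $N_T\le K$, then $\lambda_*\le KS$ and $d_\lambda=d$. Otherwise let $s$ be the first index with $N_{s+1}>K$. Put

$$\chi_k=\min\{1,K/N_k\},\qquad p_k'=\chi_{k+1}p_k.$$

Since $|p_k'|_*\le KL^k$, these multipliers define a subgradient $d'$ of $\Phi_\lambda$. Its components are

$$y_k'=\chi_{k+1}y_k+(\chi_k-\chi_{k+1})a_k,\qquad v_k'=\chi_{k+1}v_k.$$

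We have $0\le\chi_k-\chi_{k+1}\le(N_{k+1}-N_k)/N_k$. By (10), the term containing $a_k$ therefore has length at most $D\|y_k\|$. Nothing changes for $k<s$, so

$$\|d_\lambda-d\|\le\|d'-d\|\le(1+D)\sqrt{E_s}.$$

As $N_s>K/D$, inequality (11) gives $E_s\le(D/K)^{1/\beta}E_0$. This proves the upper bound.

For the lower bound use the example (16) with $\ell=\tau$. Choose $\varepsilon$ so that $(\varepsilon\tau)^\alpha=ZK$, where the constant $Z$ is fixed below. The hypothesis on $K$, with $c$ small enough in terms of $Z$, ensures $\varepsilon\le1/16$.

Let $\mu=\lfloor\tau/2\rfloor$. Put $J=[\mu,T)$ if $L\ge1$ and $J=[\mu,\tau)$ if $L<1$. The definition of $\tau$ gives

$$\sum_{k\in J}L^k\ge cS,\qquad\sum_{j\le k}L^{-2j}\le C\tau\quad(k\in J).$$

Let $p_k'$ and $y_k'$ now belong to $d_\lambda$. Since $\sum|p_k'|_*\le KS$, some $k\in J$ has $|p_k'|_*\le CKL^k$. On the other hand, (17) gives

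$$|p_k|_*\ge L^{k-\mu}r_\mu\ge cZKL^k.$$

Fix $Z$ so large that these bounds force $|p_k-p_k'|_*\ge KL^k$. Subtracting the two systems (5) gives

$$KL^k\le\sum_{j\le k}L^{k-j}|y_j-y_j'|_*\le CL^k\sqrt\tau\,\|d_\lambda-d\|.$$

Finally $\|d\|^2=\alpha\varepsilon$, so

$$\frac{\|d_\lambda-d\|}{\|d\|}\ge\frac{cK}{\sqrt{\varepsilon\tau}}\ge cK^{1-1/(2\alpha)}=cK^{-1/(\kappa-1)}.$$

Q.E.D.

The examples of Section 4 spend energy on every time scale between $1$ and $\tau$. A linear time-invariant system can do so on only $O(n)$ scales, and this removes the factor $h^\alpha$.

**Theorem 4.** Suppose (2) holds and $g(x,u)=Ax+Bu$. Then, for all $L$, $T$, $m$ and $B$,

$$\lambda_*\le e^{Cn}MS.$$

*Proof.* For $j<h$ we have $e^{-\kappa}<L^j<e$. We claim that for $1\le k\le k'\le h$,

$$kE_k\le CN_k^2,\qquad N_{k'}\le N_k+C\sqrt{k'E_k}. \tag{20}$$

For the first inequality assume $E_k>0$. We have $E_j^2\le CN_k^2(E_j-E_{j+1})$ for $j<k$, and $\sum_{j<k}(E_j-E_{j+1})/E_j^2\le1/E_k$. The second inequality follows from (10).

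*Step 1. Reduction to $N_h$.* Apply (13) with $s=h$ and the blocks used in Theorem 1. By (20), each block contributes at most $CN_h$. For $L>1$, block $i$ carries the extra factor $e^{-i}$. For $L<1$ and $i\ge2$, Lemma 2 with $s=h$ gives

$$(hE_{ih})^\kappa\le e^{-2\kappa(i-1)}N_h^2(hE_h)^{\kappa-1},$$

so block $i$ contributes at most $Ce^{-(i-1)}N_h$. Hence $\lambda_*\le CSN_h$.

If $h<8$, then $N_h\le D^7$ and we are done. Otherwise let $\ell=2^R$ be the largest power of two with $2\ell\le h$. By (20), $N_h\le CN_\ell$. It remains to bound $N_\ell$.

*Step 2. Counting scales.* Consider the recurrences (5), (6) on $0\le j<\ell$, with no boundary conditions. Let $V$ be the linear space of the resulting sequences $z_j=(y_j,v_j)$, $0\le j<\ell$. By (9), a solution with $a_0=0$ and $y_\ell=0$ has all $z_j=0$. Thus $\dim V\le2n$.

Take an orthonormal basis of $V$, and let $\pi_j$ be the sum of the squared lengths of the $j$-th entries of its members. Then $\sum\pi_j\le2n$. Since $A$ and $B$ are constant, the shifted segment $(z_{s+j})_{j<\ell}$ of our solution lies in $V$ for every $s\le\ell$. The Cauchy–Schwarz inequality gives

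$$\|z_{s+j}\|^2\le\pi_jE_s\qquad(j<\ell).$$

Write $F_i=E_{2^i}$. We consider only the indices $1\le i<R$ with $F_i>0$, because $N_k$ is constant once the energy vanishes. Take $s=2^{i-1}$ and sum over $2^{i-1}\le j<3\cdot2^{i-1}$. Each $j$ occurs for at most two values of $i$, so

$$\sum_i\frac{F_i-F_{i+1}}{F_{i-1}}\le4n. \tag{21}$$

*Step 3. Summing the growth.* Put

$$\Delta_i=\ln\frac{N_{2^{i+1}}}{N_{2^i}},\qquad\theta_i=1-\frac{F_{i+1}}{F_i},\qquad q_i=\frac{\sqrt{2^iF_i}}{N_{2^i}}.$$

By (20), $q_i\le C$ and $\Delta_i\le Cq_i$. By (11), $\Delta_i\le2\beta\theta_i$ when $\theta_i\le1/2$. Hence $\Delta_i\le C\theta_i$ in all cases.

Call $i$ slow if $F_i\ge F_{i-1}/8$, and fast otherwise. By (21), the sum of $\theta_i$ over slow indices is at most $32n$. These indices therefore contribute at most $Cn$ to $\sum\Delta_i$.

For a fast index $q_i\le q_{i-1}/2$. Each maximal run of fast indices thus contributes at most $C$. Every run, except possibly the first, is preceded by a slow index with $\theta_i>7/8$. So there are at most $1+37n$ runs.

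Altogether $\ln(N_\ell/N_2)\le Cn$. Since $N_2\le D^2$, the theorem follows. Q.E.D.

We do not claim that the dependence on $n$ in Theorem 4 is optimal.

## 6. COMPUTATIONAL ASPECTS

On a given trajectory, $\lambda_*$ can be computed together with $d$ by the standard Riccati sweep. Starting from $\Gamma_T=0$, put

$$P_k=A_k\Gamma_{k+1}A_k^*+B_kB_k^*,\qquad\Gamma_k=P_k(I+P_k)^{-1},\qquad k=T-1,\dots,0. \tag{22}$$

Downward induction in (5), (6) gives $y_k=P_kp_k=\Gamma_ka_k$. The multipliers are therefore obtained from

$$p_k=(I+P_k)^{-1}a_k,\qquad a_{k+1}=A_k^*p_k. \tag{23}$$

Adding their dual norms gives the exact test (7). The work is linear in $T$.

Equations (22) also describe a Kalman filter. The plant has transition matrices $A_k$, process noise covariances $B_kB_k^*$ and zero initial covariance, and its whole state is observed in standard white noise. An error in the assumed initial state reaches the final estimate through the matrix

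$$\Psi=(I+P_0)^{-1}A_0\,(I+P_1)^{-1}A_1\cdots(I+P_{T-1})^{-1}A_{T-1}.$$

**Corollary.** Fix any norm $|\cdot|$ on $\mathbb R^n$. Let the $A_k$ range over matrices of operator norm at most one, and let the $B_k$ be arbitrary. Then, with an absolute constant $c>0$,

$$c\,\kappa T^{\alpha}\le\sup|\Psi|\le12\,\kappa T^\alpha.$$

*Proof.* By (23), $a_T=\Psi^*a_0$. The estimates of Section 3 use only (5), (6) and the bounds on $A_k$ and $a_0$. Apply (12) with $L=1$, $k=T-1$ and the index $s$ from the proof of Theorem 1. For $|a_0|_*\le1$ this gives $|a_T|_*\le2DT^\alpha$, and (8) yields the upper bound.

In the examples of Theorem 2 with $L=1$, the sequence $r_k$ is nondecreasing. Hence

$$|\Psi|\ge r_T\ge\frac1T\sum_{k<T}(r_k+\gamma_k)\ge c\,\kappa T^\alpha.$$

Q.E.D.

For the maximum norm, the matrix $A$ in these examples is a fixed stochastic matrix. Thus for $n\ge2$ a plant that never amplifies an error can, under time-varying process noise, have an optimal filter that amplifies it by a factor of order $\sqrt n\,T^{1/2-1/(2\sqrt n)}$. No larger order is possible.
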